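# How Much Variance Does Complete Cross-Validation Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete cross-validation averages over every test/train split, so one run of k-fold cross-validation has at least as much variance. We ask how large the ratio of the two variances can be. For the accuracy of the 1-nearest-neighbor classifier, with i.i.d. labels independent of the features, the ratio is at most (k+1)/(k−1). This holds for every similarity measure and every fold size, and the constant is best possible. The same constant is the sharp large-sample bound over all Euclidean problems with atomless features and positive Bayes error. When the features have a density, we find the exact, smaller constant in each dimension d. In the same large-sample setting, two-class K-nearest-neighbor has ratio at most $1+O_d(1/\sqrt k)$ uniformly in odd K. This order is attained, and stratification changes neither variance to first order. The ratio can be arbitrarily large without label noise, with asymmetric losses, or with many neighbors under an unrestricted similarity measure.

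## 1. Introduction

A k-fold cross-validation estimate (CV) is random for two reasons: the labeled data $S$ are a sample, and the folds are drawn at random. Complete cross-validation (CCV) removes the second source by averaging over all partitions. Mullin and Sukthankar (2000) showed how to compute this average for nearest neighbor classifiers, and noted that

$$\operatorname{Var}(\mathrm{CV})=\operatorname{Var}(\mathrm{CCV})+E[\operatorname{Var}(\mathrm{CV}\mid S)].\tag{1}$$

Their 1-nearest-neighbor (1-NN) accuracy experiments show only a modest gain. We ask whether this is forced. That is, how large can

$$\mathcal R=\operatorname{Var}(\mathrm{CV})/\operatorname{Var}(\mathrm{CCV})$$

be? A bound is not obvious. Under a general similarity measure, one item can be the nearest neighbor of all the others, so the fold of that item can change many predictions at once.

Earlier work compares CV with a single hold-out (Blum et al., 1999; Kumar et al., 2013). For sufficiently stable learners, the error of CV is to first order an average of independent terms (Bayle et al., 2020). Noisy 1-NN also has pair terms of leading order, as O'Connell and Speiser (2026) observe for regression. Arlot and Lerasle (2016) compute how variance depends on the resampling scheme in least-squares density estimation. The closest work on nearest neighbors is by Celisse and Mary-Huard (2018), whose upper bounds on the moments of CCV involve dimension-dependent constants. Schilling (1986) and Henze (1988) study the counts of mutual and shared neighbors that govern the leave-one-out variance, and we borrow that viewpoint. We know of no earlier sharp bound on $\mathcal R$ for these classifiers.

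This paper shows that the answer for 1-NN is $(k+1)/(k-1)$. The bound is exact for i.i.d. labels and arbitrary similarity (Theorem 1), and asymptotic for noisy Euclidean problems with atomless features (Theorem 2). In these settings, completing a ten-fold cross-validation removes at most 2/11 of its variance. By Equation 1, the average of $r$ independent runs is within a factor $1+2/(r(k-1))$ of CCV.

Section 2 treats several classifiers under i.i.d. labels. Section 3 passes to labels that depend on the features, and to stratified folds. Section 4 compares the constants with published measurements, and Section 5 lists open problems.

## 2. Variance of Empirical Accuracy

In this section each item has a fixed, arbitrary list of the other items in order of similarity. The labels $y_x$ are i.i.d. The partition into $k\ge2$ equal folds is uniform and independent of the labels. We use the following terms:

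| Symbol | Meaning |
|---|---|
| $N,\ n,\ \alpha$ | Number of items, fold size $N/k$, training size $N-n$ |
| $p,\ q,\ u,\ \kappa$ | $1/k,\ \ 1-p,\ \ 1/(k-1),\ \ (k+1)/(k-1)=1+2u$ |
| $x_i$ | The $i$-th entry in the list of $x$ |
| $P_i(x)$ | The path $\{x,x_1,\dots,x_{i-1}\}$ |
| $A_B$ | Total score of the items in $B\subseteq S$ in one run of CV |
| Overbar | Average over all partitions |
| $(m)_i$ | $m(m-1)\cdots(m-i+1)$ |

Writing $A=A_S$, we have $\mathrm{CV}=A/N$ and $\mathrm{CCV}=\bar A/N$. These coincide when $n=1$, so we assume $n\ge2$. The lists have *hubness* $\gamma$ if, for every $m$, each item is among the first $m$ entries of at most $\gamma m$ lists.

### 2.1 Classifier 1: 1-NN with a Symmetric Score

Let $\nu(x)$ be the first entry of $x$'s list outside $x$'s fold. The score of $x$ is $L(y_x,y_{\nu(x)})$, where $L$ is symmetric with values in $[0,1]$. Accuracy is the case $L(y,y')=1\{y=y'\}$.

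**Theorem 1.** *For all lists, all i.i.d. label distributions and all symmetric $L$,*

$$\operatorname{Var}(\mathrm{CV})\le\frac{k+1}{k-1}\operatorname{Var}(\mathrm{CCV}).$$

*For each $k$, no smaller constant works for all $N$, even for accuracy and points on a line.*

The event $\nu(x)=x_i$ says that $P_i(x)$ lies in one fold that does not contain $x_i$. Its probability is

$$w_i=(k-1)\,(n)_i/(N-1)_i,$$

which is the normalized weight of Mullin and Sukthankar. Having reached position $i$, the search for $\nu(x)$ stops with probability $h_i=\alpha/(N-i)\ge w_1\ge q$. The stopping position is therefore dominated by a geometric variable with parameter $q$.

Put $s=\sum_iw_i^2$, the probability that two independent searches stop together. Given that the earlier one stops at $i$, both do so with probability $h_i/(2-h_i)$. Hence

$$s\ge\frac{w_1}{2-w_1},\qquad \kappa s\ge1+\frac{2}{N+n-2}.\tag{2}$$

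Also $s\to1/\kappa$ as $N\to\infty$. We will use the inequality

$$\frac{(m)_{i+j}}{(m)_i(m)_j}\ge1-\frac{ij}{m}.\tag{3}$$

It holds because the left side is the probability that random subsets of sizes $i$ and $j$ of an $m$-set are disjoint.

Now take the Hoeffding (1948) decomposition

$$L(y,y')=L_0+g(y)+g(y')+r(y,y'),$$

and put $a=Eg^2$ and $b=Er^2$. Let $M_{xz}=1\{\nu(x)=z\}$, $W=\bar M$ and $D_z=\sum_{x\in B}M_{xz}$. The mean of $A_B$ does not depend on the partition, and $r$ is symmetric. Orthogonality gives

$$\operatorname{Var}A_B=a\sum_zE(1_B(z)+D_z)^2+b\Big(|B|+\sum_{x,z\in B}E[M_{xz}M_{zx}]\Big),\tag{4}$$

$$\operatorname{Var}\bar A_B=a\sum_z(1_B(z)+\bar D_z)^2+b\Big(s|B|+\sum_{x,z\in B}W_{xz}W_{zx}\Big).\tag{5}$$

We compare the coefficients of $a$ and $b$ separately.

#### 2.1.1 Shared Neighbors

**Lemma 1.** *Let $e$ be the expected number of $x\in B$ with $\nu(x)\notin B$. Then*

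$$\sum_z\operatorname{Var}D_z\le u\sum_z(1_B(z)+\bar D_z)^2+4e+\mathcal E,$$

*where $\mathcal E\le3uN$ always, and $\mathcal E=O(\gamma)$ under hubness $\gamma$.*

*Proof.* For $x\ne x'$, call $z=x_i=x'_j$ a *meeting point* if $P_i(x)$ and $P_j(x')$ are disjoint. The idea is to charge a collision $\nu(x)=\nu(x')$ to a meeting point, which may come much earlier in the lists than the collision itself. Consider the two paths leading to the collision. There are three cases.

1. *One path contains the starting item of the other.* The expected number of such ordered pairs in $B$ is at most $2|B|\sum_{j\ge1}p^j=2u|B|$.

2. *The paths intersect, but case 1 fails.* The first item of $x$'s path that lies on the other path is a meeting point $z=x_i=x'_j$. The set $P_i(x)\cup P_j(x')\cup\{z\}$ then lies in one fold. For a given meeting point this has probability
$$\frac{(n-1)_{i+j}}{(N-1)_{i+j}}\le\frac{(n-1)_i}{(N-1)_i}\,\frac{(n-1)_j}{(N-1)_j}\le u^2w_iw_j.$$

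3. *The paths are disjoint.* The collision is itself at a meeting point, and has probability
$$\beta_{ij}=(k-1)\frac{(k-2)(n)_i(n)_j+(n)_{i+j}}{(N-1)_{i+j}}.$$

If $k=2$, then $\beta_{ij}\le w_iw_j$, because the factors $(n-l)/(N-1-l)$ decrease with $l$. For any $k$, we have $\beta_{1j}=w_j(\alpha-j)/(N-1-j)\le w_1w_j$.

In the remaining case, $k\ge3$ and $2\le i,j\le n$. Equation 3 and $(n)_{i+j}\le(n)_i(n)_j$ give

$$\beta_{ij}\le w_iw_j+\beta_{ij}\,\frac{ij}{N-1}.$$

Let $\mathcal E$ be the sum of these last terms over ordered pairs and their meeting points.

Given the folds of $P_i(x)$, $z$ and $x'$, the item $x'_1$ joins the fold of $x'$ with probability at most $(n-1)/(N-i-2)\le u$. So $\beta_{ij}\le u\min(w_i,w_j)$. Distinct meeting points of a pair have distinct $i$ and distinct $j$. For each pair, therefore,

$$\sum\beta_{ij}\,ij\le u\sum_ii^2w_i\le u\,\frac{1+p}{q^2}\le3u.$$

This proves $\mathcal E\le3uN$. Under hubness $\gamma$, at most $\gamma j$ lists have a given item in position $j$. In that case

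$$\mathcal E\le\frac{\gamma N}{N-1}\sum_{i,j}ij^2p^{\max(i,j)-1}=O(\gamma).$$

Put $H=\sum_z\bar D_z^2$. The sum of $w_iw_j$ over all pairs and meeting points is at most $H-s|B|$. Also, $\sum_zED_z^2$ equals $|B|$ plus the expected number of ordered collisions. The three cases give

$$\sum_z\operatorname{Var}D_z\le(1-s+2u)|B|+u^2(H-s|B|)+\mathcal E.$$

Since $\bar D_z^2\ge2\bar D_z-1$ for $z\in B$, we may write $H=|B|-2e+H'$ with $H'\ge0$. Equation 2 gives $1-s\le2u/(1+2u)$, and so $(1-s)(1+u^2)\le2u$. The right side is thus at most $u(4|B|+H')+\mathcal E$. Finally,

$$\sum_z(1_B(z)+\bar D_z)^2=4|B|-4e+H'.\qquad∎$$

#### 2.1.2 Mutual Neighbors

**Lemma 2.** *The coefficient of $b$ in Equation 4 is at most $\kappa$ times its coefficient in Equation 5.*

*Proof.* Let $z=x_{i+1}$ and $x=z_{j+1}$. If $x$ and $z$ choose each other, their paths lie in different folds. This requires disjoint paths and $i,j\le n-1$, and it then has probability

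$$\lambda_{ij}=w_1\frac{(n-1)_i(n-1)_j}{(N-2)_{i+j}}\le\frac{W_{xz}W_{zx}}{w_1}+\lambda_{ij}\frac{ij}{N-2},$$

by Equation 3. Note that $1/w_1\le\kappa$.

Falling factorials are log-concave in their index, so $\lambda_{ij}^2\le\lambda_{ii}\lambda_{jj}$. The last terms therefore sum to at most $\frac{|B|}{N-2}\sum_{i<n}i^2\lambda_{ii}$. Here

$$\lambda_{ii}=w_1t_1\cdots t_i,\qquad t_l=\frac{(n-l)^2}{(N-2l)(N-2l-1)}.$$

We claim that $\sum_{i<n}i^2\lambda_{ii}\le1$. For $k\ge3$ this follows from $t_l\le1/9$. For $k=2$ we have $w_1\le2/3$, $t_l\le1/3$ for $l<n-1$, and $t_{n-1}=1/2=\sum_{l\ge1}3^{-l}$. The sum is then at most $\frac23\sum_{i\ge1}i^23^{-i}=1$.

It remains to check that $1+1/(N-2)\le\kappa s$. This follows from Equation 2, since $n\le N-2$. ∎

#### 2.1.3 Proof of Theorem 1

Take $B=S$, so that $e=0$ and $\sum_z(1+\bar D_z)^2\ge4N$. Lemma 1 gives

$$\sum_z\operatorname{Var}D_z\le2u\sum_z(1+\bar D_z)^2.$$

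The coefficients of $a$ therefore have ratio at most $\kappa$. Lemma 2 does the same for $b$.

For sharpness, use accuracy and two equally likely labels, so that $a=0$. Place the items at $3,3^2,\dots,3^N$. Each item lists all lower items before any higher one, and we call such a configuration a *chain*. The $i$-th item chooses a higher neighbor with probability at most $p^{i-1}$, so $\sum W_{xz}W_{zx}\le4$. Hence $\mathcal R\ge N/(sN+4)\to\kappa$. ∎

### 2.2 Classifier 2: K-Nearest-Neighbor

Let $K\ge3$ be odd. The labels are $\pm1$, with mean $\mu$ and variance $\sigma^2$. Let $\mathcal N(x)$ be the first $K$ entries outside $x$'s fold, and let $\varphi_x$ be their majority label. We score $x$ by $y_x\varphi_x$, an affine function of accuracy.

**Lemma 3.** *Under hubness $\gamma$, there are positive constants $c_\gamma$ and $\Gamma_\gamma$, depending only on $\gamma$, such that as $N\to\infty$ with $K$ and $k$ fixed,*

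$$\operatorname{Var}\bar A_B\ge c_\gamma\sigma^2|B|,\qquad \operatorname{Var}A_B\le\Big(1+\frac{\Gamma_\gamma}{\sqrt k}\Big)\operatorname{Var}\bar A_B+o(N),$$

*uniformly over the lists and $B$.*

*Proof.* Assume $\mu\ge0$ and $\sigma>0$. Put $t=\mu\sqrt K$ and $\xi_x=(y_x-\mu)/\sigma$. Then

$$A_B=\sigma F+\mu G,\qquad F=\sum_{x\in B}\xi_x\varphi_x,\qquad G=\sum_{x\in B}\varphi_x.$$

Expand $\varphi_x=\sum_{V\subseteq\mathcal N(x)}c_{|V|}\prod_{z\in V}\xi_z$. Below, $\|\cdot\|$ is the $L^2$ norm and $\lesssim$ hides absolute constants.

*Step 1: two votes.* If two sets of $K$ voters differ in $j$ items, then

$$\Pr(\text{the votes differ})\lesssim\frac{\sigma^2}{1+t^2}\sqrt{j/K}.\tag{6}$$

By symmetry, it suffices to treat the event that the first vote is negative and the second positive. On this event, the likelihood ratio of the first $K$ labels with respect to fair labels is at most $\sigma^K\le\sigma^2e^{-t^2/6}$. At that cost we may take those labels to be fair.

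Suppose $j\le K/2$. The sum of the shared labels has point probabilities $O(K^{-1/2})$. It must fall in an interval determined by the unshared labels, whose expected length is at most $2\sqrt j+j\mu$. This has probability $\lesssim(2+t)\sqrt{j/K}$. The same bound is trivial for $j>K/2$, and Equation 6 follows.

*Step 2: the term $G$.* Draw two independent partitions, with votes $\varphi_x$ and $\varphi'_x$. Their voter sets differ in $j_x$ items. Comparing each set with $\{x_1,\dots,x_K\}$ gives $Ej_x\le2pK$.

Put $x$ in group $h\ge0$ if the last position used by either vote lies in $[2^hK,2^{h+1}K)$. For large $N$, that position is dominated by a sum of $2K$ independent geometric variables with parameter $1/3$. Its fourth moment is $O(K^4)$, so group $h$ has probability $O(16^{-h})$.

Given the partitions, each $\varphi_x-\varphi'_x$ is centered, and each label enters at most $\gamma2^{h+1}K$ of these differences in group $h$. The second moment of their sum is at most that number times the sum of their second moments. This follows by applying Cauchy–Schwarz to each coefficient of the expansion.

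Cauchy–Schwarz also gives $E[\sqrt{j_x/K};\ \text{group }h]\lesssim\sqrt p\,4^{-h}$. Using Equation 6 and summing norms over $h$, we obtain

$$\mu^2\|G-\bar G\|^2\lesssim\frac{\gamma\sigma^2|B|}{\sqrt k},\qquad \mu^2\operatorname{Var}\bar G\le\mu^2\operatorname{Var}G\lesssim\frac{t^2}{1+t^2}\,\gamma\sigma^2|B|.\tag{7}$$

The second bound is the same argument applied to $\varphi_x-E\varphi_x$, with $j=K$.

*Step 3: the term $F$.* For $x\ne x'$, the cross term in $\|F\|^2$ is

$$\sum_{U\ni x,x'}c_{|U|-1}^2\Pr\big(U\setminus x\subseteq\mathcal N(x),\ U\setminus x'\subseteq\mathcal N(x')\big).$$

In $\|\bar F\|^2$, the joint probability is replaced by the product of the two probabilities.

Suppose first that items receive independent uniform folds. The first event has two requirements:

- The set $U\setminus x$ avoids the fold of $x$.
- Among the items outside $U$ that precede the last member of $U\setminus x$, at most $K-|U|+1$ avoid that fold.

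The second event is analogous. The two requirements on $U$ have joint probability $q(1-2p)^{|U|-2}$, which is at most $1/q$ times their product.

Given the folds of $U$, order the folds with that of $x$ highest and that of $x'$ lowest. One remaining requirement is then increasing and the other decreasing. Such events are negatively correlated under a product measure (Harris, 1960). Each cross term in $\|F\|^2$ is therefore at most $1/q=1+u$ times its counterpart in $\|\bar F\|^2$.

Equal folds change these sums by $o(N)$. Indeed, in any partition each $x$ has at most $K$ partners $x'$, and each contributes at most 1. Truncating the lists at length $\ell$ thus costs $N$ times a quantity that vanishes as $\ell\to\infty$. For fixed $\ell$, there remain $O(N)$ probabilities, each converging uniformly to its value under independent folds.

The diagonal terms differ by $1-E\varphi_x\varphi'_x\lesssim1/\sqrt k$. Hence

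$$\|F-\bar F\|^2\le O(|B|/\sqrt k)+u\|\bar F\|^2+o(N).\tag{8}$$

*Step 4: the lower bound.* We have

$$c_1=\sigma^K2^{1-K}\binom{K-1}{(K-1)/2},$$

which is $\gtrsim K^{-1/2}$ for $t\le1$. The cross terms in $\|\bar F\|^2$ are nonnegative, so in this range $\|\bar F\|^2\ge|B|Kq^2c_1^2\gtrsim|B|$. By Equation 7, there is $t_0(\gamma)\in(0,1]$ such that $\operatorname{Var}\bar A_B\gtrsim\sigma^2|B|$ for $t\le t_0$.

For $t>t_0$ and $z\in B$, the coefficient of $\xi_z$ in $\bar A_B$ is at least $\sigma c_0$, since $\mu c_1\ge0$. The mean vote $c_0$ vanishes at $\mu=0$ and has derivative $Kc_1/\sigma$ in $\mu$. Thus $c_0\gtrsim t_0$, which proves the first claim.

For the second claim, combine the first with Equations 7 and 8, using

$$\operatorname{Var}A_B-\operatorname{Var}\bar A_B=\|A_B-\bar A_B\|^2,\qquad \sigma^2\|\bar F\|^2\le2\operatorname{Var}\bar A_B+2\mu^2\operatorname{Var}\bar G.\qquad∎$$

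### 2.3 Classifiers with Large Ratios

Under unrestricted similarity, CCV can be worth exponentially many runs of CV. Let every item rank the others by index, and let $N\to\infty$. All items in a fold then use the same neighbors.

In the next two examples, the limiting accuracy of a fold is a nonconstant affine function of the indicator of an event $\Omega$, of probability $\theta$. Let $\Omega'$ be the same event for an independent partition with the same labels. Up to a common factor, the limiting variance of CV is at least $\theta/k-\theta^2$, and that of CCV is at most $\Pr(\Omega\cap\Omega')$. Thus

$$\liminf\mathcal R\ge\frac{1/k-\theta}{\Pr(\Omega'\mid\Omega)}.$$

*K-nearest-neighbor.* Let one class have probability tending to zero, and let $\Omega$ be the event that it wins the vote. To leading order, $\Omega'$ requires the same $(K+1)/2$ rare voters to stay in the training set. The supremum of $\mathcal R$ is therefore at least $q^{-(K+1)/2}/k$.

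*Rank-scoring.* Here $x$ is correct if one of its $R$ nearest training items shares its label. Use two equally likely labels, and let $\Omega$ be the event that all $R$ labels agree. The number of replaced neighbors dominates a binomial variable with parameters $R$ and $p$. So $\Pr(\Omega'\mid\Omega)\le2(1-p/2)^R$, and

$$\liminf\mathcal R\ge\tfrac12\,(1/k-2^{1-R})(1-p/2)^{-R}.$$

*Asymmetric loss.* Theorem 1 needs symmetry. Let $N\ge6$ be even, and take the lists from a round-robin schedule, so that $W$ is symmetric. Use $L(y,y')=1\{y>y'\}$ with $C$ equally likely labels. Whenever all labels are distinct, $\bar A=N/2$.

Some partition has $\nu(x)=x_2=z$ and $\nu(z)=z_1\ne x$. For this partition, exchanging the labels of $x$ and $z$ changes $A$ by one if they are adjacent in the order of the labels. Hence $\mathcal R\to\infty$ as $C\to\infty$.

## 3. Statistical Analysis

We now let $S$ be an i.i.d. sample from a fixed distribution on $\mathbb R^d\times\{1,\dots,C\}$ whose feature marginal has no atoms. Lists follow Euclidean distance, with ties broken lexicographically. Limits are taken as $N\to\infty$ through multiples of $k$, with $k$ and $K$ fixed. Write $\eta(x)$ for the vector of class probabilities at $x$. No smoothness is assumed.

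The lists have hubness $\gamma_d$, depending only on $d$, by the cone argument of Stone (1977). Cover the space by $\gamma_d$ cones with apex $z$ and angular diameter below 60°. In each cone, only the $m$ items closest to $z$ can have $z$ among their first $m$ entries.

### 3.1 Reduction to I.I.D. Labels

Consider any score in $[0,1]$ determined by the labels of $x$ and its $K$ nearest training items. Divide $\mathbb R^d$ into finitely many measurable regions $\rho$, on each of which $\eta$ is within $\varepsilon$ of a constant $\eta_\rho$ in total variation.

For each $\rho$, give every item an independent auxiliary label with law $\eta_\rho$. Couple each true label to the auxiliary label of its own region, so that they differ with probability at most $\varepsilon$. Let $A_\rho$ be the total score of the items in region $\rho$, computed entirely from the $\rho$-th auxiliary labeling. Put $A'=\sum_\rho A_\rho$.

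Given the features $X$ and the partition, the $A_\rho$ are independent, and their means do not depend on the partition. Therefore

$$\operatorname{Var}A'=V_0+\sum_\rho E\operatorname{Var}(A_\rho\mid X),\qquad \operatorname{Var}\bar A'=V_0+\sum_\rho E\operatorname{Var}(\bar A_\rho\mid X),\tag{9}$$

with the same $V_0\ge0$. Section 2 applies to each summand.

**Lemma 4.** *The expected number of items whose $K+1$ nearest training items are not all in their own region is $o(N)$. Moreover $\operatorname{Var}A=O(N)$, and*

$$\operatorname{Var}(\bar A-\bar A')\le\operatorname{Var}(A-A')\le O(\sqrt\varepsilon\,N)+o(N),$$

*with implied constant independent of $\varepsilon$.*

*Proof.* Let $X_{(i)}$ be the $i$-th nearest training point to a test point $X_0$. Then $X_{(i)}\to X_0$ in probability, so $E|f(X_{(i)})-f(X_0)|\to0$ for bounded continuous $f$. Exchangeability and hubness give $E|f(X_{(i)})|\le\gamma_d\,i\,E|f(X_0)|$. By approximation, the convergence extends to indicators of regions. This argument, also due to Stone, proves the first claim.

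Call $x$ *bad* if it and its $K+1$ nearest training items span several regions or include a failed label coupling. This has probability $\delta\le(K+2)\varepsilon+o(1)$. If $x$ is not bad, its term in $A-A'$ is zero, and remains zero after any one item is deleted.

Since the sample is i.i.d., we may fix the folds. The Efron–Stein inequality bounds the variance of a statistic by the sum of its mean squared changes under deletion of one item (Boucheron et al., 2013, Theorem 3.1). Let $D_z$ count the items that use $z$ as a neighbor. Deleting $z$ affects $1+D_z$ terms, and each term is affected by $K+1$ deletions. Cauchy–Schwarz gives

$$\operatorname{Var}(A-A')\le4\Big(\sum_zE(1+D_z)^3\Big)^{1/2}\big((K+1)N\delta\big)^{1/2}.$$

To bound the third moments, condition on the features and randomize the folds again. Then

$$\|D_z\|_3\le\sum_m\gamma_d\,m\Pr(\text{a search reaches position }m)^{1/3}=O(1).$$

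Averaging over partitions cannot increase variance. Treating every item as bad gives $\operatorname{Var}A=O(N)$. ∎

Consequently, a bound $\operatorname{Var}A'\le\kappa'\operatorname{Var}\bar A'+o(N)$ for every $\varepsilon$ implies $\limsup\mathcal R\le\kappa'$, provided that $\liminf\operatorname{Var}\bar A'/N$ stays bounded away from zero as $\varepsilon\to0$.

### 3.2 Sharp Constants for 1-NN

Let $\omega_d$ be the fraction of a unit ball in $\mathbb R^d$ that is covered by a second unit ball centered on its boundary. Define

$$m_1=\frac{q}{2q(1-\omega_d)+\omega_d},\qquad m_2=\frac{q}{2-q\omega_d},\qquad \kappa_d=\frac{1+m_1}{1/\kappa+m_2}.$$

**Theorem 2.** *Consider 1-NN accuracy with atomless features and positive Bayes error.*

*(a) We have $\limsup\mathcal R\le(k+1)/(k-1)$, with equality for some distribution on the line.*

*(b) If the features have a density, then*

$$\limsup\mathcal R\le\kappa_d\le\frac{3k(k+1)}{(k-1)(3k+1)}.$$

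*For every density, two equally likely labels independent of the features give $\mathcal R\to\kappa_d$.*

*Proof of (a).* Apply Lemmas 1 and 2 to each region. The terms $e$ and $\mathcal E$ contribute $o(N)$ in expectation, so $\operatorname{Var}A'\le\kappa\operatorname{Var}\bar A'+o(N)$.

Equation 5 gives $\operatorname{Var}\bar A_B\ge(2a+b)|B|/3$. For accuracy, $2a+b=|\eta_\rho|^2(1-|\eta_\rho|^2)$. Its mean over regions tends, as $\varepsilon\to0$, to a number that is positive when the Bayes error is positive. Section 3.1 now gives the bound.

For equality, use two equally likely labels independent of the feature

$$X=\sum_j\varepsilon_j3^{U_j},$$

where the $U_j$ are independent and uniform on $\{1,\dots,Q_j\}$. Take $N_j=kjQ_1\cdots Q_{j-1}$ and $Q_j=N_j^3$, and let $\sum_{i>j}\varepsilon_i3^{Q_i}<\varepsilon_j/2$.

In a sample of size $N_j$, the values of $U_j$ are distinct with probability tending to one. The sample then consists of $o(N_j)$ well-separated chains. As in Section 2.1.3, $E\sum W_{xz}W_{zx}=o(N_j)$, so $\mathcal R\to\kappa$ along this sequence.

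*Proof of (b).* Near almost every point of positive density, the rescaled sample converges in total variation on bounded sets to a unit Poisson process with independent uniform folds. This follows from Lebesgue's differentiation theorem and Poisson approximation. The sums $\sum_zE[M_{xz}M_{zx}\mid X]$ and $\sum_zW_{xz}W_{zx}$ lie in $[0,1]$, and entries beyond position $\ell$ contribute at most $p^\ell$. Their means thus converge to the Poisson values.

To compute these values, let $v$ be the volume of a ball of radius $|x-z|$. For $x$ and $z$ to choose each other, they must be in different folds and the intersection of their balls must be empty. The rest of each ball may contain only items from its center's fold. For $W_{xz}W_{zx}$, the two choices use independent partitions. The limits are therefore

$$\int_0^\infty q\,e^{-[2q(1-\omega_d)+\omega_d]v}\,dv=m_1,\qquad\int_0^\infty q^2e^{-[2q(1-\omega_d)+(1-p^2)\omega_d]v}\,dv=m_2.$$

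Restricting $z$ to the region of $x$ costs $o(N)$ in total. So in each region of positive mass, the expected coefficients of $b$ have ratio tending to $\kappa_d$.

By Lemma 1, the ratio for $a$ is at most $1+u+o(1)$. Since $m_2\le m_1$ and $m_2\le1/\kappa$, we have $\kappa_d\ge(1+\kappa)/2=1+u$. This proves $\limsup\mathcal R\le\kappa_d$. For two equally likely labels independent of the features, $a=0$ and the limit is exact.

Finally, $2q-1\le q^2$ implies $m_1-\frac12\le(m_2-\frac q2)/q$. The formula for $\kappa_d$ at $\omega_d=0$ equals $3k(k+1)/((k-1)(3k+1))$, which is at least $1/q$. It is therefore an upper bound for every $\kappa_d$. ∎

Some noise is necessary. Let $X$ be uniform on $[0,1]\cup[3,4]$, labeled by its interval. An error occurs only when a training set misses a class. This gives $\operatorname{Var}(\mathrm{CV})\gtrsim2^{-qN}/N^2$. A class with $m$ items contributes at most $p^{m-1}$ to the CCV error, so

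$$\operatorname{Var}(\mathrm{CCV})\le4k^2\big((1+p^2)/2\big)^N.$$

Since $2^p>1+p^2$, the ratio grows exponentially in $N$.

### 3.3 The Order for K-Nearest-Neighbor

**Theorem 3.** *There is a constant $\Gamma_d$, depending only on $d$, such that for two classes, atomless features, positive Bayes error and every odd $K$,*

$$\limsup\mathcal R\le1+\Gamma_d/\sqrt k.$$

*On the line, the supremum of $\limsup\mathcal R$ over $K$ and these distributions is at least*

$$\frac{\pi}{2\arcsin(1-1/k)}\ge1+\frac{2\sqrt2}{\pi\sqrt k}.$$

*Proof.* For $K=1$, use Theorem 2. Otherwise, apply Lemma 3 to each summand of Equation 9. Positive Bayes error keeps the mean of $\sigma^2$ away from zero, so Section 3.1 gives the upper bound.

For the lower bound, use the distribution from Theorem 2(a), for which $\mu=0$. A cross term in Step 3 requires one of its two items to use a neighbor that is not lower in its own chain. The expected number of such items is $O(1)$ per chain. Along $N_j$, the ratio therefore tends to $1/E\varphi\varphi'$, where the two votes come from independent thinnings of one list.

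As $K\to\infty$, the shared fraction of voters tends to $q$. The central limit theorem and Sheppard's formula for correlated Gaussian signs give $E\varphi\varphi'\to(2/\pi)\arcsin q$. The last inequality follows from $\arccos(1-p)\ge\sqrt{2p}$. ∎

### 3.4 Stratified Partitions

Let $N_c$ be the size of class $c$. A stratified partition fixes counts $n_{cf}$, within one of $N_c/k$, that give equal fold sizes. It then assigns each class to the folds uniformly subject to these counts. Stratified CCV is the average over such partitions.

**Theorem 4.** *For atomless features and any score as in Section 3.1, stratification changes both $\operatorname{Var}(\mathrm{CV})$ and $\operatorname{Var}(\mathrm{CCV})$ by $o(1/N)$. Theorems 2 and 3 therefore also hold for stratified partitions.*

*Proof.* Condition on $S$. Except with exponentially small probability, every class of positive probability has size of order $N$. Put $\ell=\lceil\log^2N\rceil$.

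For a set $U$ of $O(\ell)$ items, expanding the falling factorials shows that a fold assignment $f$ has probability $k^{-|U|}(1+h_U+O(\ell^4/N^2))$, where

$$h_U=\sum_{z\in U}\Big(\frac{k\,n_{y_z,f(z)}}{N_{y_z}}-1\Big)+\sum_{\substack{\{z,z'\}\subseteq U\\ y_z=y_{z'}}}\frac{1-k\,1\{f(z)=f(z')\}}{N_{y_z}}.$$

Truncating the lists at length $\ell$ changes the total score with probability smaller than any power of $1/N$. The score of $x$ then depends only on the folds of $U_x=P_{\ell+1}(x)$, and is invariant under renaming the folds. Its mean is within $O(\ell^2/N)$ of its mean under independent folds.

Suppose $U_x$ and $U_{x'}$ are disjoint. The first-order terms internal to either set cancel in the covariance. Each term linking the two sets averages to zero under independent folds, because we may rename the folds on $U_x$ alone. The covariance is thus $O(\ell^4/N^2)$.

By hubness, only $O(\ell^2N)$ pairs overlap. Each of their covariances is within $O(\ell^2/N)$ of its value under independent folds.

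Hence $\bar A$ is within $O(\ell^2)$, and $\operatorname{Var}(A\mid S)$ within $O(\ell^4)$, of the values under independent folds. The same calculation with a single stratum covers unstratified folds. Equation 1 and $\operatorname{Var}\bar A=O(N)$ complete the proof. ∎

## 4. Numerical Comparison

Table 1 evaluates the constants for 1-NN, using $\omega_1=1/2$, $\omega_3=5/16$ and $\omega_d\to0$. The dimension has little effect.

*Table 1.* Largest asymptotic variance ratio for 1-NN accuracy.

| $k$ | Densities, $d=1$ | Densities, $d=3$ | Densities, $d\to\infty$ | Atomless features |
|---|---|---|---|---|
| 2 | 2.42 | 2.48 | 2.57 | 3.00 |
| 5 | 1.38 | 1.39 | 1.41 | 1.50 |
| 10 | 1.17 | 1.18 | 1.18 | 1.22 |

We ran no new experiments. The variances reported by Mullin and Sukthankar for $k=5$ give ratios of 1.21 and 1.05 for 1-NN accuracy, and 1.20 and 1.00 with stratification. Their only ratios above 1.5 are for rank-scoring (about 2) and asymmetric loss (1.84), both outside the scope of Theorem 2. These figures are rounded and come from 50 to 100 runs, so they serve only as an illustration.

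## 5. Conclusion

For 1-NN accuracy, one run of k-fold cross-validation retains at least the fraction $(k-1)/(k+1)$ of the precision of complete cross-validation. This is exact for i.i.d. labels under any similarity measure, and asymptotic for noisy Euclidean problems with atomless features. For two-class K-nearest-neighbor in fixed dimension, the worst loss over all odd $K$ has order $1/\sqrt k$ instead of $1/k$. The following problems remain open:

- Finding the exact constant for each $K\ge3$, and the growth of $\Gamma_d$ with $d$.
- Proving upper bounds that match the exponential examples of Section 2.3.
- Bounding the ratio at finite $N$, independently of dimension, when the labels depend on the features and the noise is bounded below.
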